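# The Price of Graph Symmetrisation for Private Mechanisms on Uncountable Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a finite data domain, a private mechanism can be averaged over the automorphisms of its adjacency graph at no cost. Edwards, Rubinstein, Zhang and Zhou asked whether this symmetrisation extends to uncountable domains. We show that it extends exactly for amenable groups, and we determine its price for the general linear group, which is not amenable. Up to logarithmic factors, privately estimating a $d$-dimensional Gaussian covariance within a factor $\kappa\in[2,e^{\sqrt d}]$ takes $d^{3/2}/(\epsilon\log\kappa)$ records. For some finite $\kappa$, only $d+O(\epsilon^{-1}\log(1/\delta))$ records are needed. A mechanism that respects all linear symmetries needs order $d^{3/2}/\epsilon$ records merely to output a nonsingular matrix. Our lower bound for unrestricted mechanisms symmetrises over a solvable subgroup. The same method shows that private mean estimation with unknown covariance needs nearly $d/\epsilon$ records even for polynomially large error.

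## I. Introduction

Differential privacy [1] and its generalisation, Blowfish privacy [2], require a mechanism to respond similarly on databases that are adjacent in a graph. When the graph has symmetries, one would like to consider only mechanisms that share them. On a finite domain nothing is lost, since any mechanism can be averaged over an automorphism group. Alvim *et al.* [3] and Edwards *et al.* [4] used this averaging to bound min-entropy leakage. The latter ask whether the argument extends to uncountable sets of tuples.

Continuous data come with large symmetry groups. For instance, a prominent aim in private statistics is to build estimators that commute with every invertible linear change of coordinates [5], [6]. There is no uniform distribution on this group to average over.

This paper determines when symmetrisation is free, and what it costs in the linear case. It is free for all problems if and only if the group is amenable. For estimating a Gaussian covariance within a factor $\kappa$, we obtain the following sample sizes. Tildes hide powers of $\log(1/\delta)$.

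| Accuracy | Arbitrary mechanisms | Linearly equivariant mechanisms |
|---|---|---|
| $2\le\kappa\le e^{\sqrt d}$ | $\tilde\Theta\big(d^{3/2}/(\epsilon\log\kappa)\big)$ | $\tilde\Theta(d^{3/2}/\epsilon)$ |
| some finite $\kappa$ | $d+O(\epsilon^{-1}\log(1/\delta))$ | $\tilde\Theta(d^{3/2}/\epsilon)$ |

The main difficulty is the lower bound for arbitrary mechanisms. Existing arguments use a prior on well-conditioned matrices, and a constant answer is accurate for such a prior once $\kappa$ is large. We instead symmetrise over the lower triangular matrices, which form an amenable group. We then show that a triangularly equivariant mechanism reveals its records unless the eigenvalues of its output are spread over an exponentially wide range. A polynomial-time mechanism that spreads them in this way matches the bound.

We review related work and background (Section II), state the results (Section III), and then prove them (Sections IV and V).

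### A. Related Work

Averaging over amenable groups is the idea behind the Hunt–Stein theorem of statistics; see [7], [8]. James and Stein [9] used the triangular group to show that linearly equivariant covariance estimators are not minimax. Without privacy, however, the sample covariance is equivariant and has the optimal order of sample size. In privacy, averaging over translations appears in [10], [11]. Our Theorem 1 adapts the Hunt–Stein argument. That argument usually gives conclusions almost everywhere, whereas privacy must hold on adjacent pairs, which form a null set.

Constant-factor private covariance estimation, or *preconditioning*, was introduced by Kamath *et al.* [12]. Brown, Hopkins and Smith [6] achieve it equivariantly with $\tilde O(d^{3/2}/\epsilon)$ records. Matching lower bounds were developed in [13]–[15]. To our knowledge, no such lower bound was known for growing $\kappa$, and no private estimator of an unrestricted covariance used $o(d^{3/2})$ records.

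Our proofs borrow several tools. Lemma 1 is a form of the fingerprinting, or score, argument [16], [17]. Our mechanisms use propose-test-release [18] and a filter adapted from [6], [19]. With a single block, our noise is of the kind used in [20], [21]. Gaining stability by moving in a fixed direction at infinity is a familiar idea from Yu's property A [22], [23].

## II. Background

### A. Blowfish Privacy

A Blowfish policy consists of a secret graph on a set $\mathcal T$ of tuples and a set $\mathcal X\subseteq\mathcal T^n$ of permissible databases. It induces an adjacency graph $(\mathcal X,\sim)$. If $\mathcal X=\mathcal T^n$, two databases are adjacent when they differ in one record and its two values are joined in the secret graph [4, Theorem 1]. The complete secret graph gives differential privacy.

A mechanism is a Markov kernel $K$ that assigns to each $x\in\mathcal X$ a distribution $K_x$ on an output space $\mathcal Z$. Write $\mu\approx_{\epsilon,\delta}\mu'$ if
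$$\mu(S)\le e^\epsilon\mu'(S)+\delta\quad\text{and}\quad\mu'(S)\le e^\epsilon\mu(S)+\delta$$
for all measurable $S$. We use the same notation for random variables. The mechanism is *$(\epsilon,\delta)$-private* if $K_x\approx_{\epsilon,\delta}K_y$ whenever $x\sim y$. The case $\delta=0$ is that of [4].

Privacy is preserved by mixing and post-processing, and its parameters add under composition. Running a $(1,\delta)$-differentially private mechanism on a uniformly random subset containing a fraction $p$ of the records is $(2p,p\delta)$-private [24].

### B. Symmetry, Risk and Leakage

Groups are locally compact and second countable throughout. Such a group $\Gamma$ is *amenable* if it satisfies the following equivalent conditions [25], [26].

- Every continuous action of $\Gamma$ on a nonempty compact metrisable space preserves a probability measure.
- (Reiter's condition.) For each compact $Q\subseteq\Gamma$ and $\eta>0$, some probability measure $\omega$ on $\Gamma$ has $\|g\omega-\omega\|_{\rm TV}\le\eta$ for all $g\in Q$.

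Compact groups and solvable groups are amenable.

**Definition 1 (Invariant problem).** A *$\Gamma$-invariant problem* consists of:

1. a jointly measurable action of $\Gamma$ on $\mathcal X$ by automorphisms of $\sim$;
2. a continuous action on a compact metrisable output space $\mathcal Z$;
3. an action on a parameter set $\Theta$, with data distributions satisfying $P_{g\theta}=gP_\theta$, each of which is a point mass or is absolutely continuous with respect to one fixed probability measure $\nu$;
4. a loss $\mathcal L(\theta,z)\ge0$ that is lower semicontinuous in $z$, with $\mathcal L(g\theta,gz)=\mathcal L(\theta,z)$.

The *risk* of $K$ is $\sup_\theta\mathbb E\,\mathcal L(\theta,Z)$, where $X$ has law $P_\theta$ and $Z$ has law $K_X$. The mechanism is *equivariant* if $K_{gx}=gK_x$ for all $g$ and $x$.

The worst-case min-entropy leakage of $K$ is
$$I_\infty(K)=\log\inf\{\mu(\mathcal Z):K_x\le\mu\text{ for all }x\},$$
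where $\mu$ ranges over measures. For a channel matrix this is the logarithm of the sum of the column maxima.

**Remark 1.** The leakage bound of [4] itself holds on any domain. If $\delta=0$ and the components of the adjacency graph have diameters $d_t$ and representatives $x_t$, then $K_x\le\sum_te^{\epsilon d_t}K_{x_t}$ for every $x$. The question is therefore whether the symmetrised mechanism exists.

### C. Covariance Estimation

Take $\mathcal T=\mathbb R^d$ with the adjacency of differential privacy. The records are independent draws from $N(0,\Sigma)$, where $\Sigma\succ0$ is unknown. The output space is the one-point compactification of the positive definite matrices, and the added point $\bot$ means that the mechanism abstains.

A mechanism is *$\kappa$-accurate* if, for every $\Sigma$, its output $M$ satisfies
$$\kappa^{-1}\Sigma\preceq M\preceq\kappa\Sigma$$
with probability at least $2/3$.

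A matrix $g\in\mathrm{GL}_d$ acts on records by $x\mapsto gx$ and on outputs by $M\mapsto gMg^\top$. The accurate outputs form a compact set, so the indicator of failure defines an invariant problem. Let $\mathrm{LT}_d$ be the subgroup of lower triangular matrices with positive diagonal. It is solvable.

We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm. In all results on Gaussian data we assume
$$d\ge16,\qquad 0<\epsilon\le1,\qquad 0<\delta\le\epsilon/d^2,$$
and we put $\ell=\log(1/\delta)$. Thus $\ell\ge2\log d>5$.

## III. Main Results

We begin with the general answer to the question of [4].

**Theorem 1 (Symmetrisation).**

(a) *Let $\Gamma$ be amenable, and let $K$ be an $(\epsilon,\delta)$-private mechanism for a $\Gamma$-invariant problem. Then there is an equivariant $(\epsilon,\delta)$-private mechanism $\bar K$ whose risk and leakage are no larger. Privacy and equivariance hold at every database, and $\bar K$ is measurable for the completion of $\nu$.*

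(b) *Let $\Gamma$ be non-amenable. Then there are a Blowfish policy, a $\Gamma$-invariant problem and $\eta>0$ with the following property. A $(0,0)$-private mechanism has risk $0$, but every equivariant $(\epsilon,\delta)$-private mechanism with $e^\epsilon\le1+\eta$ has risk at least $1-\delta/\eta$.*

**Example 1.** Let the secret graph be the infinite 3-regular tree, with $n=1$. Fix an end of the tree. On input $x$, output a uniform choice among the first $r$ vertices of the ray from $x$ to that end. This is $(0,1/r)$-private with error below $r$, and is the usual proof that trees have property A.

Now suppose a vertex-valued mechanism commutes with all automorphisms. For an edge $xy$, its output lies on $y$'s side with probability at most $1/3$ on input $x$, and at least $2/3$ on input $y$. Hence $e^\epsilon+3\delta\ge2$, whatever the error.

Our main result measures this effect under ordinary differential privacy. Running time counts operations on real numbers.

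**Main Theorem 2 (The price of linear symmetry).** *There are absolute constants $c,C>0$ such that the following hold for $(\epsilon,\delta)$-private covariance estimation from $n$ records.*

(a) *Let $2\le\kappa\le e^{\sqrt d}$. Every $\kappa$-accurate mechanism has*
$$n\ge\frac{c\,d^{3/2}}{\epsilon\log\kappa}.$$
*A polynomial-time $\kappa$-accurate mechanism exists with $n\le C\ell^5d^{3/2}/(\epsilon\log\kappa)$.*

(b) *For some finite $\kappa=\kappa(d,\epsilon,\delta)$, a $\kappa$-accurate mechanism exists with*
$$n=d+4\lceil\epsilon^{-1}\log(2/\delta)\rceil+1.$$
*If $n<d$, none exists for any $\kappa$.*

(c) *Every $\mathrm{GL}_d$-equivariant mechanism that abstains with probability at most $1/3$ on standard Gaussian data has*
$$n\ge c\,d^{3/2}/\epsilon.$$
*A 2-accurate equivariant mechanism exists with $n\le C\ell^5d^{3/2}/\epsilon$.*

The upper bound in (c) is known [6], and is a special case of our construction. The lower bound in (c) assumes no accuracy at all. For constant $\epsilon$, parts (a) and (b) give the sample size $\tilde\Theta(d+d^{3/2}/\log\kappa)$ for every $\kappa\ge2$. In particular, preconditioning to within any polynomial factor is almost as expensive as preconditioning to within a factor of two.

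**Example 2.** Take $\epsilon=1/d$ and $\delta=d^{-3}$. Then $O(d\log d)$ records give a finite approximation factor, while an equivariant mechanism needs $\Omega(d^{5/2})$. Without privacy, $d$ records suffice in both cases.

Up to logarithmic factors, no problem on these data pays more for linear symmetry.

**Corollary 3.** *Consider a $\mathrm{GL}_d$-invariant problem on independent $N(0,\Sigma)$ records, with loss in $[0,1]$ and an output $\bot$ fixed by the group. Any $(\epsilon,\delta)$-private mechanism can be replaced by an equivariant $(\epsilon,\delta)$-private one that uses $O(\ell^5d^{3/2}/\epsilon)$ further records and has risk larger by at most $\delta$.*

Symmetrisation also gives a lower bound for mean estimation by arbitrary mechanisms.

**Theorem 4 (Means with unknown covariance).** *Let $\alpha\ge2$. Suppose that for all $\mu$ and $\Sigma\succ0$, an $(\epsilon,\delta)$-private mechanism given $n$ draws from $N(\mu,\Sigma)$ returns $z$ with $|\Sigma^{-1/2}(z-\mu)|\le\alpha$ with probability at least $2/3$. Then*
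$$n\epsilon\ge\frac19\left\lfloor\frac{d}{2\log(1+\alpha^2)}\right\rfloor-1.$$

For polynomial $\alpha$, this matches up to logarithms the $\tilde O(d/\epsilon)$ records that give constant error [5]. Matching the accuracy of a single raw record, $\alpha\asymp\sqrt d$, therefore takes $\tilde\Theta(d/\epsilon)$ records. When $\Sigma$ is known, $\tilde O(\sqrt d/\epsilon)$ suffice [12].

## IV. Graph Symmetrisation

We first bound how strongly the output of a private equivariant mechanism can respond to the group action. We then construct a statistic whose response is large, prove Theorem 1, and deduce the lower bounds.

### A. Technical Lemmata

**Lemma 1.** *Let $K$ be a Lebesgue-measurable, $(\epsilon,\delta)$-differentially private mechanism on $(\mathbb R^d)^n$ that is equivariant under a group of affine maps. Let $Z$ be its output on independent standard Gaussian records, and let $\xi$ be a further independent standard Gaussian vector.*

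*Take finitely many one-parameter subgroups $(g^e_s)_{s\in\mathbb R}$, with generators $x\mapsto A_ex+v_e$. Let $F_e$ be bounded Borel functions on $\mathcal Z$ whose derivatives $\partial_eF_e(z)=\frac{d}{ds}F_e(g_s^ez)|_{s=0}$ exist everywhere and are bounded. Put*
$$f(z,x)=\sum_eF_e(z)\big(x^\top A_ex-\operatorname{tr}A_e+v_e^\top x\big),$$
*and suppose $|f(z,x)|\le W(x)$. Then*
$$\mathbb E\sum_e\partial_eF_e(Z)\le n\sinh(\epsilon)\sqrt{\mathbb Ef(Z,\xi)^2}+2n\delta\,\mathbb EW(\xi).$$

*Proof.* By equivariance, $g^e_sZ$ has the law of the output on records $g^e_sX_1,\dots,g^e_sX_n$. At $s=0$, the log-density of one such record has derivative $x^\top A_ex-\operatorname{tr}A_e+v_e^\top x$. Differentiating $\mathbb EF_e(g_s^eZ)$ in these two ways, by dominated convergence, and summing over $e$ gives
$$\mathbb E\sum_e\partial_eF_e(Z)=\sum_{i=1}^n\mathbb Ef(Z,X_i).$$

Fix $i$, and let $Z'$ be the output after $X_i$ is replaced by an independent copy. Put $Y=f(Z,X_i)$ and $Y'=f(Z',X_i)$. Then $Y'$ has the law of $f(Z,\xi)$, which has mean zero. Applying privacy conditionally on both databases gives
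$$\mathbb EY_+\le e^\epsilon\mathbb EY'_++\delta\mathbb EW,\qquad \mathbb EY_-\ge e^{-\epsilon}\mathbb EY'_--\delta\mathbb EW.$$
Since $\mathbb EY'_\pm=\frac12\mathbb E|Y'|$, we obtain $\mathbb EY\le\sinh(\epsilon)\mathbb E|Y'|+2\delta\mathbb EW$. Apply Cauchy–Schwarz and sum over $i$. ∎

**Lemma 2.** *Let $0<r_1\le\dots\le r_d$ with $r_d/r_1\le e^H$ and $H\ge1$. For each integer $1\le j\le d/(2H)$,*
$$\sum_{k=1}^{d-j}\frac{r_k}{r_{k+j}}\ge\frac d{2e}.$$

*Proof.* The product of the summands is at least $e^{-jH}$, because each ratio $r_k/r_{k+1}$ occurs in it at most $j$ times. There are at least $d/2$ summands, so their geometric mean is at least $1/e$. ∎

For $M\succ0$ with eigenvalues $\lambda_1\le\dots\le\lambda_d$, define
$$\Psi(M)=\sum_{k=1}^d(M-\lambda_kI)(M+\lambda_kI)^{-1},\qquad \Delta(M)=2\sum_{i>k}(i-k)\frac{\lambda_k}{\lambda_i}.$$
The matrix $\Psi(M)$ replaces each eigenvalue by a smoothed, centred rank. We compare it with the fixed diagonal matrix $\rho$ with entries $\rho_a=2a-d-1$. Note that $\|\rho\|^2=(d^3-d)/3$.

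Let $E_{ab}$ be the matrix units. Let $\partial_{ab}$ denote differentiation along the action of $\exp(sE_{ab})$, that is, in the direction $E_{ab}M+ME_{ba}$.

**Lemma 3.** *The map $\Psi$ is smooth and commutes with orthogonal conjugation. It has $\operatorname{tr}\Psi=0$ and $\|\Psi\|_{\rm op}\le d$, and each $\partial_{ab}\Psi$ is bounded. Moreover,*
$$\sum_a\partial_{aa}\Psi_{aa}+2\sum_{a>b}\partial_{ab}\Psi_{ab}\ \ge\ \tfrac12\|\Psi-\rho\|^2+\Delta.\tag{1}$$

*Proof.* The map is smooth because it is a partial trace of $(M\otimes I-I\otimes M)(M\otimes I+I\otimes M)^{-1}$. Its eigenvalues are
$$\psi_i=\sum_k\tau_{ik},\qquad\text{where }\tau_{ik}=\frac{\lambda_i-\lambda_k}{\lambda_i+\lambda_k}.$$
They are nondecreasing in $i$, sum to zero, and have magnitude at most $d$.

Since $\Psi$ is symmetric, the left side of (1) equals
$$\sum_{a,b}\partial_{ab}\Psi_{ab}+\sum_{a>b}(\partial_{ab}-\partial_{ba})\Psi_{ab}.\tag{2}$$
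The matrix $E_{ab}-E_{ba}$ generates rotations, which commute with $\Psi$. So the second sum is
$$\sum_{a>b}[E_{ab}-E_{ba},\Psi]_{ab}=\sum_{a>b}(\Psi_{bb}-\Psi_{aa})=-\langle\rho,\Psi\rangle.$$

The first sum in (2) is the trace of the linear map $A\mapsto d\Psi_M(AM+MA^\top)$. The trace and norm of this map are unchanged by orthogonal conjugation of $M$. We may therefore take $M$ diagonal and, by continuity, with distinct eigenvalues. For $i\ne j$, first-order perturbation gives
$$\partial_{ij}\Psi=\lambda_j\frac{\psi_i-\psi_j}{\lambda_i-\lambda_j}(E_{ij}+E_{ji})=\frac{\lambda_j}{\lambda_i+\lambda_j}\sum_k(1-\tau_{ik}\tau_{jk})\,(E_{ij}+E_{ji}).$$
Also
$$\partial_{ii}\Psi=\sum_{k\ne i}(1-\tau_{ik}^2)(E_{ii}-E_{kk}).$$
These derivatives are bounded independently of $M$. Using $\sum_{i,j,k}\tau_{ik}\tau_{jk}=\|\Psi\|^2$, the first sum in (2) equals
$$\tfrac12\sum_{i\ne j}\sum_k(1-\tau_{ik}\tau_{jk})+\sum_{i\ne k}(1-\tau_{ik}^2)=\tfrac12\big(d^3-d-\|\Psi\|^2\big)+\tfrac12\sum_{i\ne k}(1-\tau_{ik}^2).$$
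Hence, for every $M$, the quantity (2) is at least
$$\tfrac32\|\rho\|^2-\tfrac12\|\Psi\|^2-\langle\rho,\Psi\rangle=\tfrac12\|\Psi-\rho\|^2+\|\rho\|^2-\|\Psi\|^2.$$

Finally, $\rho_i-\psi_i=\sum_k(\operatorname{sgn}(i-k)-\tau_{ik})$, and the summand is antisymmetric in $i,k$. Therefore
$$\|\rho\|^2-\|\Psi\|^2=\sum_{i>k}(1-\tau_{ik})(\rho_i-\rho_k+\psi_i-\psi_k)\ge\Delta,$$
because $1-\tau_{ik}\ge\lambda_k/\lambda_i$ and $\psi_i\ge\psi_k$ for $i>k$. ∎

### B. Proof of Theorem 1

(a) Reiter's condition gives probability measures $\omega_t$ with $\|h\omega_t-\omega_t\|_{\rm TV}\to0$ for every $h\in\Gamma$. Define
$$K^t_x=\int gK_{g^{-1}x}\,d\omega_t(g).$$
Each $K^t$ is a mixture of $(\epsilon,\delta)$-private mechanisms with the same risk as $K$. So it is private, and its risk is no larger. For all $x$ and $h$, a change of variables gives
$$\|h^{-1}K^t_{hx}-K^t_x\|_{\rm TV}\le\|h^{-1}\omega_t-\omega_t\|_{\rm TV}\longrightarrow0.\tag{3}$$

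Let $(f_j)$ be dense in the unit ball of $C(\mathcal Z)$. The maps $x\mapsto(2^{-j}K^t_x(f_j))_j$ form a bounded sequence in the Hilbert space $L^2(\nu;\ell_2)$. By weak compactness and Mazur's lemma, convex combinations of its tails converge in norm, and a subsequence of these converges almost everywhere. Replace the $\omega_t$ by the corresponding combinations. Then (3) still holds, and $K^t_x$ converges weakly for $\nu$-almost every $x$.

Fix a free ultrafilter on $\mathbb N$. For *every* $x$, let $\bar K_x$ be the limit of $K^t_x$ along it, in the compact space of probability measures on $\mathcal Z$. This equals the ordinary limit almost everywhere, which gives measurability. By (3), $\bar K$ is equivariant everywhere.

For $x\sim y$ and continuous $0\le f\le1$, the inequality $K_x^t(f)\le e^\epsilon K^t_y(f)+\delta$ passes to the limit. It extends to indicators of Borel sets by approximation in $L^1(\bar K_x+\bar K_y)$. Thus $\bar K$ is private.

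The map $\mu\mapsto\int\mathcal L(\theta,z)\,d\mu(z)$ is lower semicontinuous. This bounds the expected loss directly when $P_\theta$ is a point mass, and through Fatou's lemma when $P_\theta\ll\nu$.

Lastly, suppose a finite measure $\mu$ dominates every $K_x$. Then $\int g\mu\,d\omega_t(g)$ dominates every $K_x^t$. Its ultrafilter limit has the same mass as $\mu$ and dominates every $\bar K_x$.

(b) Let $\mathcal B$ be a compact metrisable $\Gamma$-space with no invariant probability measure. For each probability measure $\mu$ on $\mathcal B$, there are $g\in\Gamma$ and a continuous $0\le f\le1$ with $g\mu(f)>\mu(f)$. By compactness, there are a finite $Q\subseteq\Gamma\setminus\{1\}$ and $\eta>0$ such that we can always achieve $g\mu(f)-\mu(f)\ge2\eta$ with $g\in Q$.

Take $n=1$ and $\mathcal T=\Gamma$, with secret edges $\{u,ug\}$ for $g\in Q$. Left multiplication preserves these edges. Let $\Theta=\Gamma$ with point-mass data, and let $\mathcal Z=\mathcal B\sqcup\{\bot\}$. The loss is $1$ at the isolated fixed point $\bot$ and $0$ elsewhere. A constant output in $\mathcal B$ has risk $0$.

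Let $K$ be equivariant and private, and put $p=K_1(\mathcal B)$. Since $K_g=gK_1$, some $g\in Q$ and some $f$ vanishing at $\bot$ satisfy
$$2\eta p\le K_g(f)-K_1(f)\le(e^\epsilon-1)p+\delta.$$
Hence $p\le\delta/\eta$. ∎

### C. Proof of the Lower Bounds in Main Theorem 2

Let $K$ be private and $\mathrm{LT}_d$-equivariant, with output $M$ on standard Gaussian data. Put $\Phi=\Psi-\rho$ on matrices, and set $\Phi(\bot)=0$ and $\Delta(\bot)=0$. Write $\sigma^2=\mathbb E\|\Phi(M)\|^2$ and $y=n\epsilon$.

Apply Lemma 1 to the generators $E_{ab}$ with $a\ge b$, taking $F_{aa}=\Phi_{aa}$ and $F_{ab}=2\Phi_{ab}$ for $a>b$. As $\Phi$ is traceless, $f(M,x)=x^\top\Phi(M)x$. Thus $\mathbb Ef(M,\xi)^2=2\sigma^2$, and we may take $W(x)=2d|x|^2$. Lemma 3 yields
$$\tfrac12\sigma^2+\mathbb E\Delta(M)\le\sqrt2\,n\sinh(\epsilon)\sigma+4n\delta d^2\le2y\sigma+4y.$$
Since $2y\sigma\le\sigma^2/4+4y^2$,
$$\tfrac14\sigma^2+\mathbb E\Delta(M)\le4y^2+4y.\tag{4}$$

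*Part (a).* By Theorem 1(a), we may assume that the $\kappa$-accurate mechanism is $\mathrm{LT}_d$-equivariant. With probability at least $2/3$, all eigenvalues of $M$ lie in $[1/\kappa,\kappa]$. Put $J=\lfloor d/(4\log\kappa)\rfloor$, which is at least $1$. On that event, Lemma 2 with $H=2\log\kappa$ gives
$$\Delta(M)\ge\frac d{2e}J(J+1)\ge\frac{d^3}{64e\log^2\kappa}.$$
As $\Delta\ge0$ always, (4) gives $4y^2+4y\ge d^3/(96e\log^2\kappa)$. The right side exceeds $0.96$, so $y\ge1/5$ and $4y^2+4y\le24y^2$. Hence $y\ge d^{3/2}/(80\log\kappa)$.

*Part (c).* Now the law of $M$ is invariant under orthogonal conjugation. So $\mathbb E[\Psi(M)\mathbf 1_{M\ne\bot}]$ is a multiple of the identity, and it vanishes because it is traceless. It follows that $\sigma^2\ge\frac23\|\rho\|^2$. By (4), $4y^2+4y\ge(d^3-d)/18$, and hence $y\ge d^{3/2}/21$.

*Part (b).* Again assume $\mathrm{LT}_d$-equivariance. If $n<d$, some $u\ne0$ is orthogonal to every record. Scale it so that its last nonzero coordinate $u_a$ equals $1$. Then $I+e_au^\top\in\mathrm{LT}_d$ fixes the database and has determinant $2$. The output law is invariant under a map that multiplies $\det M$ by $4$, so it is concentrated on $\bot$. ∎

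### D. Proof of Theorem 4

The group $\mathrm{LT}_d\ltimes\mathbb R^d$ is solvable. By Theorem 1(a), we may assume the mechanism is equivariant under it, with outputs in $\mathbb R^d\cup\{\bot\}$. Run it on standard Gaussian data.

Set $z_0=x_0=1$ and $r_j=\sum_{a=0}^jz_a^2$. Fix $j\le d$, and put $u_a=z_a/\sqrt{r_j}$ for $0\le a\le j$. For $0\le b<a\le j$, use the subgroup $x_a\mapsto x_a+sx_b$ and the function $F_{ab}=u_au_b$, extended by zero at $\bot$. Away from $\bot$,
$$\sum_{b<a}\partial_{ab}F_{ab}=\sum_{b<a}(u_b^2-2u_a^2u_b^2)\ge\sum_{a=0}^{j-1}\frac{r_a}{r_j}-1.$$
Here $f=\sum_{b<a}u_au_bx_ax_b$. The products $\xi_a\xi_b$ are orthonormal, so $\mathbb Ef(Z,\xi)^2\le\frac12$. Also $|f|\le\frac12(1+|x|^2)$. The right side of Lemma 1 is therefore at most $n\epsilon$. Summing over $j$ gives
$$\mathbb E\Big[\mathbf 1_{Z\ne\bot}\sum_{1\le a<j\le d}\frac{r_a}{r_j}\Big]\le d(1+n\epsilon).$$
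With probability at least $2/3$, we have $1\le r_1\le r_d\le1+\alpha^2$. By Lemma 2 with $H=\log(1+\alpha^2)$, the left side is at least $\frac23\lfloor d/(2H)\rfloor\,d/(2e)$. The claim follows since $3e<9$. ∎

## V. Breaking the Symmetry

For a list $Y$ of vectors, let $S_Y=\sum_{y\in Y}yy^\top$. When $S_Y\succ0$, write $S_Y=L_YL_Y^\top$ with $L_Y\in\mathrm{LT}_d$. Our mechanisms delete a few outlying records and release a multiple of $L_YTT^\top L_Y^\top$, where $Y$ is the remaining list. The law of the noise matrix $T$ changes little under left multiplication.

### A. Technical Lemmata

**Lemma 4.** *Let $k=2\lceil\epsilon_1^{-1}\log(1/\delta_1)\rceil$. Let $s:\mathcal X\to\{0,\dots,k+1\}$ change by at most one between adjacent databases. Suppose distributions $\mu_X$ are given whenever $s(X)\le k$, with $\mu_X\approx_{\epsilon_2,\delta_2}\mu_{X'}$ for adjacent such databases. Then there is an $(\epsilon_1+\epsilon_2,\delta_1+\delta_2)$-private mechanism that either abstains or samples from $\mu_X$. Its abstention probability depends only on $s(X)$, and is zero when $s(X)=0$.*

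*Proof.* Draw $j\in\{0,\dots,k\}$ with probability proportional to $e^{-\epsilon_1|j-k/2|}$, and abstain if $j<s(X)$. Each endpoint has mass at most $\delta_1$, so $j-s(X)$ is $(\epsilon_1,\delta_1)$-private. If both scores are at most $k$, apply composition. Otherwise one database always leads to abstention, and the other does so with probability at least $1-\delta_1$. ∎

**Lemma 5.** *There is an absolute $c_1>0$ with the following property. If $N$ is standard Gaussian in a Euclidean space and $\|A\|,|v|\le c_1/\ell$, then $N+AN+v\approx_{1/4,\delta}N$.*

*Proof.* Put $2B=(I+A)^\top(I+A)-I$. The log-likelihood ratio of the first law to the second, evaluated at $N+AN+v$, is
$$(N^\top BN-\operatorname{tr}B)+v^\top(I+A)N+\tfrac12|v|^2+\operatorname{tr}B-\tfrac12\log\det(I+2B).$$
We have $\|B\|=O(c_1/\ell)$, and the deterministic terms total $O(c_1^2/\ell^2)$. By the Hanson–Wright and Gaussian tail inequalities [27], the expression exceeds $1/4$ with probability at most $4e^{-\Omega(\ell/c_1)}$. This is at most $\delta$ for small $c_1$, which gives one direction. For the other, apply the same argument to the inverse affine map, whose parameters are at most twice as large. ∎

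Split the coordinates into $q$ nonempty consecutive blocks of size at most $w=\lceil d/q\rceil$. Square brackets in subscripts denote blocks. Define
$$\|A\|_*=q\max_{b,b'}\|A_{[b,b']}\|.$$
This norm is submultiplicative and dominates $\|A\|$. The block diagonal part of $A$ has Frobenius norm at most $\|A\|_*/\sqrt q$.

Let $N_1$ and $N_2$ be independent standard Gaussians on the block diagonal matrices and on the strictly block lower triangular matrices, respectively. Let $\Lambda$ be diagonal with value $d^{\,b-1}$ on block $b$. Our noise is
$$T=V\Lambda U,\qquad V=I+\frac{N_1}{40\sqrt{w\ell}},\qquad U=I+\frac{N_2}{100d}.\tag{5}$$
Each block of $N_1$ has operator norm above $2\sqrt w+2\sqrt\ell$ with probability at most $2\delta^2$ [27, Section 7.3]. Hence
$$\Pr\big(\|V-I\|_{\rm op}>1/10\big)\le2q\delta^2\le\delta.\tag{6}$$

**Lemma 6.** *There is an absolute $c_2>0$ with the following property. If $g\in\mathrm{LT}_d$ has $\|g-I\|_*\le\eta$ and*
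$$\eta\,(1+\sqrt d/q)\,\ell^{3/2}\le c_2,\tag{7}$$
*then $gT\approx_{1/2,4\delta}T$.*

*Proof.* Write $g=hu$, where $h$ is the block diagonal part of $g$. Then $\|h-I\|\le\eta/\sqrt q$. The matrix $u-I$ is strictly block lower triangular, with norm at most $2\eta$. We have
$$gT=hV\Lambda(I+B)U,\qquad B=\Lambda^{-1}V^{-1}(u-I)V\Lambda.$$
Conjugation by $\Lambda$ shrinks each block below the diagonal by a factor of at least $d$. So $\|B\|\le3\eta/d$ whenever $\|V-I\|_{\rm op}\le1/10$.

Condition on such a $V$. Replacing $U$ by $(I+B)U$ replaces $N_2$ by $N_2+BN_2+100dB$. The linear map $N_2\mapsto BN_2$ has Frobenius norm at most $\sqrt d\|B\|$, and the shift has norm at most $300\eta$. Lemma 5 and (6) give $gT\approx_{1/4,2\delta}hT$.

Next, replacing $V$ by $hV$ replaces $N_1$ by $N_1+(h-I)N_1+40\sqrt{w\ell}\,(h-I)$. On block diagonal matrices, the linear perturbation has Frobenius norm at most $\sqrt w\|h-I\|$. Both it and the shift are therefore bounded by
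$$40\eta\sqrt{w\ell/q}\le60\eta\sqrt{d\ell}/q.$$
Lemma 5 gives $hT\approx_{1/4,\delta}T$. Chaining the two comparisons proves the claim. ∎

The *leverage* of a record $y\in Y$ is $|L_Y^{-1}y|^2=y^\top S_Y^{-1}y$. It cannot increase when records are added to $Y$. The *block norms* of $y$ are the numbers $|(L_Y^{-1}y)_{[b]}|$. Let $\beta(Y)$ be the largest block norm of any record. Every leverage is then at most $q\beta(Y)^2$.

**Lemma 7.** *Suppose all leverages in $Y$ are at most $\gamma$, where $m\gamma\le1/100$. Delete at most $m$ records, one at a time. Then every resulting list has a nonsingular matrix $S$, and the following hold.*

(a) *Each block norm of each remaining record changes in total by at most $8m\gamma\,\beta(Y)$.*

(b) *If also $q\beta(Y)^2\le\gamma$, each deletion multiplies $L$ on the right by some $g$ with $\|g^{\pm1}-I\|_*\le8\gamma$.*

*Proof.* Every intermediate list has $S\succeq(1-m\gamma)S_Y$, so its leverages are at most $2\gamma$. Deleting $y$, with $v=L^{-1}y$, multiplies $L$ by the Cholesky factor $g$ of $I-vv^\top$. Put $r_a=1-\sum_{i\le a}v_i^2$, so $r_a\ge1/2$. For $a>i$,
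$$g_{aa}=\sqrt{\frac{r_a}{r_{a-1}}},\qquad g_{ai}=\frac{-v_av_i}{\sqrt{r_ir_{i-1}}},\qquad (g^{-1})_{ai}=\frac{v_av_i}{\sqrt{r_ar_{a-1}}}.$$
Multiplication verifies these formulas, using $v_i^2=r_{i-1}-r_i$ to telescope the sums. Thus, for all $a$ and $i$,
$$|(g^{\pm1}-I)_{ai}|\le2|v_a||v_i|.\tag{8}$$

Let $z=L^{-1}y'$ for another record $y'$. The deletion changes $z$ to $g^{-1}z$. By (8), block $b$ moves by at most $2|v_{[b]}||v||z|\le4\gamma|v_{[b]}|$. So $\beta$ grows by a factor of at most $1+4\gamma$ per step, and stays below $2\beta(Y)$. Summing the changes gives (a). For (b), (8) gives $\|g^{\pm1}-I\|_*\le2q(2\beta(Y))^2\le8\gamma$. ∎

### B. Proof of the Upper Bounds in Main Theorem 2

*Parameters.* For part (a), take
$$q=1+\left\lfloor\frac{\log(\kappa/2)}{2\log d}\right\rfloor.$$
We first build a $(1,5\delta)$-private mechanism on
$$n_0=\lceil C_0(d+d^{3/2}/q)\ell^{7/2}\rceil$$
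records, where $C_0$ is a large absolute constant. Set
$$k=2\lceil2\ell\rceil,\quad m=2k+1,\quad t=\lceil\log(n_0^2/\delta)\rceil,\quad \beta_0^2=\frac{e(w+2t)}{n_0},$$
$$\beta_s=(1+1/m)^s\beta_0,\qquad \gamma=4q\beta_0^2,\qquad \eta=32m\gamma.$$
Then $q\beta_s^2\le\gamma$ for $s\le k$. Also $\gamma=O(dt/n_0)$ and $t=O(\ell+\log C_0)$. For large $C_0$, therefore, (7) holds and $m^2\gamma\le1/100$.

*The filter.* At level $s\in\{0,\dots,k\}$, start with $Y=X$ and repeatedly apply the first applicable rule:

1. If $S_Y$ is singular, fail.
2. If some record has leverage above $q\beta_s^2$, delete the first such record.
3. If $\beta(Y)>\beta_s$, delete the first record attaining $\beta(Y)$.
4. Return $Y$.

The filter *succeeds* if it returns after at most $s$ deletions. Let $s(X)$ be the least successful level, or $k+1$ if there is none. If $s(X)\le k$, let $Y$ be the list returned at that level. Let $\mu_X$ be the law of $n_0^{-1}L_YTT^\top L_Y^\top$, with $T$ as in (5).

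*The score has sensitivity one.* Let $X\sim X'$ and $s=s(X)$. We show $s(X')\le s+1$, and may assume $s<k$. Remove the differing record from $Y$, if it is present, to obtain $Y^*$. This is a sublist of $X'$ that omits at most $s+1$ records. With $\zeta=8m\gamma$, Lemma 7(a) and $\zeta\le1/(3m)$ give
$$\beta(Y^*)\le(1+\zeta)\beta_s\le(1-\zeta)\beta_{s+1}.\tag{9}$$

Run the filter at level $s+1$ on $X'$, and suppose its current list $Y'$ contains $Y^*$. Rule 1 does not apply. Rule 2 cannot delete a record of $Y^*$, by (9) and monotonicity of leverage. If rule 3 applies, all leverages in $Y'$ are at most $\gamma$. Were the selected record in $Y^*$, Lemma 7(a) would give
$$\beta(Y^*)\ge(1-\zeta)\beta(Y')>(1-\zeta)\beta_{s+1},$$
contradicting (9). So no record of $Y^*$ is ever deleted, and the filter succeeds.

*Privacy.* Suppose $X\sim X'$ both have score at most $k$, with returned lists $Y$ and $Y'$. Each list reaches a common sublist after at most $m$ deletions. By Lemma 7(b), $g=L_Y^{-1}L_{Y'}$ satisfies
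$$\|g-I\|_*\le(1+8\gamma)^{2m}-1\le\eta.$$
Since $L_{Y'}T=L_Y(gT)$, Lemma 6 gives $\mu_X\approx_{1/2,4\delta}\mu_{X'}$. Lemma 4 with $(\epsilon_1,\delta_1)=(1/2,\delta)$ now gives a $(1,5\delta)$-private mechanism. It runs in polynomial time.

*Accuracy.* The mechanism is $\mathrm{LT}_d$-equivariant, since $L_{gY}=gL_Y$ for $g\in\mathrm{LT}_d$. So we may take $\Sigma=I$. The vectors $L_X^{-1}X_i$ are then the rows of a uniformly random $n_0\times d$ matrix with orthonormal columns. A squared block norm, for a block of size $w'\le w$, has the $\mathrm{Beta}(w'/2,(n_0-w')/2)$ law. Its $t$-th moment is
$$\prod_{j=0}^{t-1}\frac{w'+2j}{n_0+2j}\le\left(\frac{w+2t}{n_0}\right)^t.$$
By Markov's inequality and a union bound, $\beta(X)\le\beta_0$ except with probability $n_0qe^{-t}\le\delta$. In that case $s(X)=0$, so nothing is deleted and the mechanism does not abstain.

For large $C_0$, we have $0.8I\preceq S_X/n_0\preceq1.25I$ with probability at least $0.9$ [27, Theorem 4.6.1]. Markov's inequality gives $\|U-I\|\le1/10$ with probability at least $0.99$. With (6), all these events hold together with probability above $2/3$. The singular values of $T$ then lie in $[0.81,\,1.21d^{q-1}]$, and so
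$$\tfrac12I\preceq M\preceq2d^{2(q-1)}I\preceq\kappa I.$$

*Part (a).* Run this mechanism on $n_0$ records chosen at random from $n=\lceil5n_0/\epsilon\rceil$. The result is $(\epsilon,\delta)$-private and equally accurate. We have $q=\Omega(\ell^{-1}\log\kappa)$ and $d\le d^{3/2}/\log\kappa$, which gives the stated bound on $n$.

*Part (c).* Take $\kappa=2$, so that $q=1$. The filter now depends only on leverages, which are $\mathrm{GL}_d$-invariant. The law of $TT^\top=VV^\top$ is invariant under orthogonal conjugation. For each $g\in\mathrm{GL}_d$, we have $L_{gY}=gL_YO$ for some orthogonal $O$. The mechanism is therefore $\mathrm{GL}_d$-equivariant.

*Part (b).* Let $k=2\lceil\epsilon^{-1}\log(2/\delta)\rceil$ and $n=d+2k+1$. Given $\tau>0$, call $Y$ *good* if $S_Y\succ0$ and every sublist $Y_0$ of length $d$ has $S_{Y_0}\succeq\tau S_Y$. Goodness is $\mathrm{GL}_d$-invariant and passes to sublists of length at least $d$. Gaussian records are almost surely in general position, so we can fix $\tau$ such that $X$ is good with probability at least $0.9$.

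Let $s(X)$ be the least number of deletions that leaves a good list, capped at $k+1$. It has sensitivity one. When $s(X)\le k$, let $Y$ be a largest good sublist, breaking ties by indices.

The lists $Y,Y'$ of adjacent databases share at least $d$ records, so $\tau S_Y\preceq S_{Y'}\preceq\tau^{-1}S_Y$. Hence $L_Y^{-1}L_{Y'}$ lies in the compact set
$$Q=\{g\in\mathrm{LT}_d:\tau I\preceq gg^\top\preceq\tau^{-1}I\}.$$
Reiter's condition provides a random $T\in\mathrm{LT}_d$ with $gT\approx_{0,\delta/2}T$ for all $g\in Q$. Apply Lemma 4 with $(\epsilon_1,\delta_1)=(\epsilon,\delta/2)$, taking $\mu_X$ to be the law of $L_YTT^\top L_Y^\top$.

The resulting mechanism is $(\epsilon,\delta)$-private and $\mathrm{LT}_d$-equivariant. At $\Sigma=I$ it returns a positive definite matrix with probability at least $0.9$, so it is accurate there for some finite $\kappa$. By equivariance, the same $\kappa$ works for every $\Sigma$. ∎

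### C. Proof of Corollary 3

Run the mechanism of part (c) on the additional records. It abstains with probability at most $\delta$, in which case we output $\bot$. Otherwise it returns $M$. Put $F=M^{1/2}O$, where $O$ is a uniformly random orthogonal matrix. Run the given mechanism on $F^{-1}X$, where $X$ is the original database, and apply $F$ to its output.

Transforming all records by $g$ replaces $F$ by $gF$ in law, so the new mechanism is equivariant. The two stages use disjoint records, so it is $(\epsilon,\delta)$-private. Given $F$, its expected loss at $\theta$ equals that of the given mechanism at $F^{-1}\theta$. ∎

## VI. Conclusions

Graph symmetrisation extends to uncountable domains exactly for amenable groups. For the general linear group on Gaussian data, its worst-case price is $\tilde\Theta(d^{3/2}/\epsilon)$ additional records. Symmetrising over an amenable subgroup remains free, and gives lower bounds for all mechanisms at accuracies that well-conditioned priors do not reach.

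Our bounds are tight only up to powers of $\log(1/\delta)$. For small $\epsilon$, we have not determined the trade-off between $\kappa=e^{\sqrt d}$ and the finite factor of Main Theorem 2(b). It is also open whether Theorem 4 is tight for superpolynomial $\alpha$.

## References

[1] C. Dwork, F. McSherry, K. Nissim and A. Smith, "Calibrating noise to sensitivity in private data analysis," *TCC*, 2006.

[2] X. He, A. Machanavajjhala and B. Ding, "Blowfish privacy: Tuning privacy-utility trade-offs using policies," *SIGMOD*, 2014.

[3] M. S. Alvim, M. E. Andrés, K. Chatzikokolakis, P. Degano and C. Palamidessi, "On the information leakage of differentially-private mechanisms," *J. Computer Security*, 2015.

[4] T. Edwards, B. I. P. Rubinstein, Z. Zhang and S. Zhou, "A graph symmetrisation bound on channel information leakage under Blowfish privacy," arXiv:2007.05975.

[5] G. Brown, M. Gaboardi, A. Smith, J. Ullman and L. Zakynthinou, "Covariance-aware private mean estimation without private covariance estimation," *NeurIPS*, 2021.

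[6] G. Brown, S. B. Hopkins and A. Smith, "Fast, sample-efficient, affine-invariant private mean and covariance estimation for subgaussian distributions," *COLT*, 2023.

[7] J. V. Bondar and P. Milnes, "Amenability: A survey for statistical applications of Hunt–Stein and related conditions on groups," *Z. Wahrsch. Verw. Gebiete*, 1981.

[8] P. Orbanz, "Global optimality under amenable symmetry constraints," arXiv:2402.07613.

[9] W. James and C. Stein, "Estimation with quadratic loss," *Fourth Berkeley Symposium*, 1961.

[10] A. Bhaskara, D. Dadush, R. Krishnaswamy and K. Talwar, "Unconditional differentially private mechanisms for linear queries," *STOC*, 2012.

[11] Q. Geng and P. Viswanath, "The optimal noise-adding mechanism in differential privacy," *IEEE Trans. Inf. Theory*, 2016.

[12] G. Kamath, J. Li, V. Singhal and J. Ullman, "Privately learning high-dimensional distributions," *COLT*, 2019.

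[13] G. Kamath, A. Mouzakis and V. Singhal, "New lower bounds for private estimation and a generalized fingerprinting lemma," *NeurIPS*, 2022.

[14] S. Narayanan, "Better and simpler lower bounds for differentially private statistical estimation," arXiv:2310.06289.

[15] V. S. Portella and N. Harvey, "Lower bounds for private estimation of Gaussian covariance matrices under all reasonable parameter regimes," arXiv:2404.17714.

[16] C. Dwork, A. Smith, T. Steinke, J. Ullman and S. Vadhan, "Robust traceability from trace amounts," *FOCS*, 2015.

[17] T. T. Cai, Y. Wang and L. Zhang, "Score attack: A lower bound technique for optimal differentially private learning," arXiv:2303.07152.

[18] C. Dwork and J. Lei, "Differential privacy and robust statistics," *STOC*, 2009.

[19] G. Brown *et al.*, "Insufficient statistics perturbation: Stable estimators for private least squares," *COLT*, 2024.

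[20] P. K. Kothari, P. Manurangsi and A. Velingker, "Private robust estimation by stabilizing convex relaxations," *COLT*, 2022.

[21] H. Ashtiani and C. Liaw, "Private and polynomial time algorithms for learning Gaussians and beyond," *COLT*, 2022.

[22] G. Yu, "The coarse Baum–Connes conjecture for spaces which admit a uniform embedding into Hilbert space," *Invent. Math.*, 2000.

[23] N. Higson and J. Roe, "Amenable group actions and the Novikov conjecture," *J. Reine Angew. Math.*, 2000.

[24] B. Balle, G. Barthe and M. Gaboardi, "Privacy amplification by subsampling: Tight analyses via couplings and divergences," *NeurIPS*, 2018.

[25] R. J. Zimmer, *Ergodic Theory and Semisimple Groups*, Birkhäuser, 1984, Section 4.1.

[26] B. Bekka, P. de la Harpe and A. Valette, *Kazhdan's Property (T)*, Cambridge University Press, 2008, Appendix G.

[27] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.
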